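\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xx}{\mathbf{x}}

\title{On the minimum time for controlled entry-exit phenomena\\ in planar fast-slow systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a planar fast-slow system with an invariant critical line and one turning point, to be steered to a prescribed height in minimum time by a positive bounded control of the slow drift. In the singular limit, Borsotti, Kuehn and Sensi reduced this problem to the choice of a sequence of entry-exit passages. They obtained an optimal sequence under an additional hypothesis on short passages, gave an $\OO(\eps|\log\eps|)$ error for an approximate target, and conjectured that the optimal sequence is not unique in their toy model.

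For $C^1$ systems of their class, and targets reachable in the limit, we show that the additional hypothesis always holds. If the target is not one of the heights produced by the amplitude-maximizing control, the true minimum time, over all measurable controls and with the exact target, differs from its limit by $\OO(\eps)$. Under two nondegeneracy conditions, and outside a second sequence of targets, we compute the coefficient of $\eps$. It can be nonzero, so the rate is sharp. We also prove the conjecture: in the toy model, for every target below the maximal limit cycle, there are exactly two optimal strategies from an infinite sequence of entry points, and exactly one from all the others.
\end{abstract}

\section{Introduction}

An orbit of a fast-slow system that is attracted to an invariant line may follow it well past the point where the line turns repelling. The entry-exit function predicts where the orbit leaves \cite{DMS,Hsu}. If the fast flow then carries it back to the attracting part, an oscillation results, and a control of the speed along the line can make this oscillation grow. Borsotti, Kuehn and Sensi \cite{BKS} asked how quickly a given amplitude can be reached in the system
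\begin{equation}\label{eq:sys}
\dot y=\eps u(t)\,g(y,z,\eps)+z\,h(y,z,\eps),\qquad \dot z=z\,f(y,z,\eps).
\end{equation}
Along orbits, a dot refers to the fast time $t$ and a prime to the slow time $\tau=\eps t$. We put
\[
F_\eps=f(\cdot,0,\eps),\quad G_\eps=g(\cdot,0,\eps),\quad F=F_0,\quad G=G_0,\quad X=(h,f)|_{\eps=0},
\]
so that the fast subsystem has vector field $zX$. We assume the following throughout.
\begin{enumerate}[({A}1)]
\item Controls are measurable with values in $[u_m,u_M]$, where $0<u_m<u_M$.
\item $f,g,h$ are $C^1$ on $\Omega\times(-\eps_0,\eps_0)$, where $\Omega\subset\mathbb R^2$ is open and meets $\{z=0\}$ in an interval $J\ni0$. On $J$ we have $G>0$ and $\operatorname{sign}F(y)=\operatorname{sign}y$. We write $J_\pm=J\cap\{\pm y>0\}$.
\item For every $b\in J_+$ the forward orbit of $X$ through $(b,0)$ returns to the axis, and its first return $\Pi(b)$ lies in $J_-$. We call this arc $\gamma(b)$ and its maximal height $H(b)$.
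\item Let $U^{\max}(y)$ equal $u_m$ for $y<0$ and $u_M$ for $y\ge0$. For every $a\in J_-$ there is $b\in J_+$ with $\int_a^bF/(U^{\max}G)\,\dd y=0$.
\end{enumerate}
These are the hypotheses of \cite[Theorem 1]{BKS}, with ``differentiable'' read as $C^1$. Assumption (A4) is implicit there in the definition of the maximal exit point.

Fix a target height $\hat z=H(\hat b)$ with $\hat b\in J_+$. (Any other height is reached by all the arcs or by none.) Fix also an initial point $(y_0,z_0)$, $z_0>0$, whose forward fast orbit $\gamma_0$ stays below $\hat z$ and lands at $a_1\in J_-$. For $\eps>0$, let $T_\eps$ be the infimum, over all controls, of the slow time at which the solution of \eqref{eq:sys} reaches $\{z=\hat z\}$.

The singular problem of \cite{BKS} is as follows. A \emph{passage} with entry point $a\in J_-$ and control $U=U(y)$ has exit point $b=E(a,U)>0$ and duration $\Theta(a,U)$, given by
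\begin{equation}\label{eq:passage}
\int_a^b\frac{F}{UG}\,\dd y=0,\qquad \Theta(a,U)=\int_a^b\frac{\dd y}{UG}.
\end{equation}
Let $D$ be the set of pairs $(a,b)$ that occur, and $S(a,b)$ the least duration of a passage from $a$ to $b$. A \emph{strategy} of length $N$ is a sequence $\bb=(b_1,\dots,b_N)$ with $(a_n,b_n)\in D$, where $a_{n+1}=\Pi(b_n)$. Its duration is $\sum_nS(a_n,b_n)$. We denote by $T=T(a_1,\hat b)$ the infimum of the durations of all strategies, of any length, with $b_N\ge\hat b$. Strategies attaining it are \emph{optimal}.

Let $b_n^{\max}$ and $b_n^0$ be the exit points obtained from $a_1$ by always using $U^{\max}$ and by always using a constant control, respectively. The target is \emph{critical} if $\hat b=b_n^{\max}$ for some $n$. Two further conditions will be imposed only where stated:
\begin{itemize}
\item[(N1)] every level set of $F$ has Lebesgue measure zero;
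\item[(N2)] $f(\cdot,\cdot,0)$ vanishes exactly once on each arc $\gamma(b)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)} and $T<\infty$.
\begin{enumerate}[(i)]
\item An optimal strategy exists. Every optimal strategy satisfies $b_1<\dots<b_N$, $a_1>\dots>a_N$ and $N\le T/\tau_*$, where $\tau_*>0$ is given by \eqref{eq:taustar} and does not depend on the target.
\item Under \textup{(N1)}, for each fixed $\hat b$, at most countably many entry points $a_1$ admit more than one optimal strategy.
\item There is $C>0$ such that, for all small $\eps>0$, the height $\hat z-C\eps$ can be reached by time $T+C\eps$, and
\begin{equation}\label{eq:sandwich}
T(a_1,\hat b-C\eps)-C\eps\le T_\eps\le T(a_1,\hat b+C\eps)+C\eps .
\end{equation}
If the target is not critical, then $T_\eps$ is attained and
\[
|T_\eps-T|\le C\eps .
\]
In that case every sequence of time-optimal orbits with $\eps\to0$ has a subsequence whose exit points converge to an optimal strategy.
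\item Assume \textup{(N1)}, \textup{(N2)} and $\hat b\notin\{b_n^{\max},b_n^0:n\ge1\}$. Then
\[
T_\eps=T+\eps\min_{\bb\ \mathrm{optimal}}T^{(1)}(\bb)+o(\eps),
\]
where $T^{(1)}(\bb)$ is the sum \eqref{eq:T1} of integrals along the singular orbit. The limit strategies in \textup{(iii)} attain this minimum.
\end{enumerate}
\end{theorem}

In \cite[Theorem 1(v)]{BKS}, existence is proved either for a bounded number of passages or under the hypothesis that nearly optimal strategies have no very short passage. Part (i) needs neither restriction. Parts (iii) and (iv) strengthen \cite[Theorem 1(vi)]{BKS}, where the error is $\OO(\eps|\log\eps|)$ and the target is met only up to an error of the same size. That estimate comes from adding up the errors along a singular strategy. A lower bound for $T_\eps$ must in addition cover controls that drive the orbit towards the turning point, where the fast-slow description breaks down. At critical targets $T$ can be discontinuous, and we do not claim that $T_\eps\to T$ there.

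\subsection{The toy model}

The guiding example of \cite{BKS} is
\begin{equation}\label{eq:toy}
\dot y=\eps u(t)-z(y+\beta),\qquad \dot z=zy,\qquad \beta>0,
\end{equation}
on $\Omega=\{y>-\beta\}$. It satisfies (A1)--(A4), (N1) and (N2). The control $U^{\max}$ creates a singular limit cycle, whose exit point we call $b^c$. For reachable targets $\hat b\ge b^c$ the optimal strategy is unique. For $\hat b<b^c$, non-uniqueness is conjectured in \cite[Section 4.2.3]{BKS}. We confirm this and determine how much uniqueness survives.

\begin{theorem}\label{thm:toy}
Consider \eqref{eq:toy} with any $\beta>0$, $0<u_m<u_M$ and $0<\hat b<b^c$. From every $a_1\in(-\beta,0)$ there are either one or two optimal strategies. If there are two, their lengths differ by one. The entry points with two optimal strategies form an infinite sequence converging to $0$.
\end{theorem}

The same model shows that the rate in Theorem \ref{thm:main}(iii) cannot be improved (Section \ref{sec:example}).

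\subsection{Related works}

The reduction to strategies, the reachability criterion and the solution of a single passage by a Lagrange multiplier are due to \cite{BKS}. For the toy model, that paper also proves existence and monotonicity, using a shortcut based on explicit formulas \cite[Lemma 4]{BKS}. We use instead an exchange of crossing paths, an idea familiar from Aubry--Mather theory \cite{AL} and from shortest paths with Monge weights \cite{AST}.

For smooth systems without control, the entry-exit map is smooth in $\eps$ and thus free of logarithms \cite{DMS,Hsu}; see \cite{Lu} for uniformity in parameters. Logarithmic corrections do occur with several fast variables \cite{B}. We need an estimate that is uniform over measurable controls, and prove it with two standard devices: straightening the fast fibres \cite{F} and passing to the variable $\eps\log z$, as in \cite{Hsu}. Splitting a control into slow and fast parts is classical for normally hyperbolic problems \cite{KKO}, and our first-order term is an envelope formula in the spirit of \cite{BS}. Finally, a tie between time-optimal controls with different numbers of passages was found for a variable-length pendulum in \cite{TKI}. As in our proof of Theorem \ref{thm:toy}, that work combines uniqueness for a fixed number of passages with the sign of a mixed derivative.

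\subsection{Outline of the paper}

Section \ref{sec:toy} collects explicit formulas for the toy model. Section \ref{sec:multi} describes the controlled orbits of the general system and shows that time-optimal ones spiral outwards. Section \ref{sec:singular} treats the singular problem and proves Theorem \ref{thm:main}(i)--(ii) and Theorem \ref{thm:toy}. Section \ref{sec:eps} returns to $\eps>0$ and completes the proof of Theorem \ref{thm:main}. The letters $c,C$ denote positive constants independent of $\eps$ and of the control.

\section{Explicit formulas for the toy model}\label{sec:toy}

The fast flow of \eqref{eq:toy} conserves $z+e(y)$, where $e(y)=y-\beta\log(1+y/\beta)$. Hence $H(b)=e(b)$, and $P=-\Pi$ is determined by $e(-P(b))=e(b)$.

\begin{lemma}\label{lem:P}
We have $0<P(b)<\min\{b,\beta\}$, $P'>0$, $P''<0$ and $P'(0+)=1$.
\end{lemma}

\begin{proof}
The bounds follow from $e(-x)>e(x)$ on $(0,\beta)$. Since $e(y)\sim y^2/(2\beta)$ near $0$, we have $P(b)/b\to1$ as $b\to0$. The remaining claims follow from
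\[
P'=\frac{b(\beta-P)}{P(\beta+b)},\qquad (\log P')'=\frac{\beta(P^2-b^2)}{bP^2(\beta+b)}.\qedhere
\]
\end{proof}

Write $R=\sqrt{u_M/u_m}$, $\alpha=-a$ and $S[\alpha,b]=S(-\alpha,b)$. The possible exit points are $\alpha/R\le b\le R\alpha$. By \cite[Theorem 2]{BKS}, for $\alpha\le b\le R\alpha$ the fastest passage switches from $u_m$ to $u_M$ at $y=-s$, and
\begin{equation}\label{eq:toyS}
u_MS[\alpha,b]=R^2\alpha+b-(R^2-1)s,\qquad s=\sqrt{\frac{R^2\alpha^2-b^2}{R^2-1}} .
\end{equation}
In particular, for $\alpha<b<R\alpha$,
\begin{equation}\label{eq:twist}
u_M\,\partial_bS[\alpha,b]=1+b/s\quad\text{is positive and strictly decreasing in }\alpha .
\end{equation}
Under $U^{\max}$, successive values of $\alpha$ are iterates of $\Phi(\alpha)=P(R\alpha)$. By Lemma \ref{lem:P}, $\Phi$ is increasing and strictly concave with $\Phi'(0)=R>1$. Its positive fixed point $b^c/R$ attracts all of $(0,\beta)$, so every target $\hat b<b^c$ is reachable, as shown in \cite[Lemma 2]{BKS}.

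\section{Multi-timescale analysis}\label{sec:multi}

\subsection{Fast formulation}

We now consider the general system \eqref{eq:sys}. The field $X$ is transversal to the axis away from the origin. Hence the points of $\{z>0\}$ whose fast orbit lands in $J_-$ form an open set, on which the landing point $A(y,z)$ is a $C^1$ first integral with nonzero gradient. Likewise, the arcs $\gamma(b)$ without their endpoints fill an open set, on which the starting point $B(y,z)$ is such a first integral. There $A=\Pi\circ B$.

\begin{lemma}\label{lem:fast}
The map $\Pi$ is $C^1$ with $\Pi'<0$. On compact subintervals of $J_+$ we have $H(\tilde b)-H(b)\ge c(\tilde b-b)$ for $b<\tilde b$. At a highest point of an arc, $B_z>0$.
\end{lemma}

\begin{proof}
As a transition map between transversals, $\Pi$ is a local $C^1$ diffeomorphism. If $b<\tilde b$, then $\gamma(b)$ starts into the region enclosed by $\gamma(\tilde b)$ and the axis, and cannot meet $\gamma(\tilde b)$. So $\Pi$ is strictly decreasing and $H$ is strictly increasing.

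Let $Q$ be a highest point of $\gamma(b)$. There $X$ is horizontal, so $B_y=0$ and $B_z\ne0$. For small $s>0$ the arc through $Q+(0,s)$ has height at least $H(b)+s$, and therefore $b<B(Q+(0,s))\le b+Cs$. This gives $B_z>0$ and $H(b+Cs)\ge H(b)+s$, uniformly on compact sets.
\end{proof}

\subsection{Slow formulation}

Let $U^{\min}$ be $U^{\max}$ with its two values exchanged, and put $\Pi^{\max}=E(\cdot,U^{\max})$, $\Pi^{\min}=E(\cdot,U^{\min})$. Since \eqref{eq:passage} is linear in $1/U$,
\[
D=\{(a,b):a\in J_-,\ \Pi^{\min}(a)\le b\le\Pi^{\max}(a)\}.
\]
The extreme exit points are obtained only with $U^{\min}$ and $U^{\max}$, up to null sets. We write $D^\circ$ for the set where both inequalities are strict. By weak-$*$ compactness of the set of functions $1/U$, the minimum defining $S$ is attained and $S$ is lower semicontinuous on $D$.

Define $E_\eps,\Theta_\eps,S_\eps$ by replacing $F,G$ with $F_\eps,G_\eps$. Let $a$ and $b$ range over compact subsets of $J_-$ and $J_+$, and let $|\eps|$ be small. On such sets $|F_\eps|/(UG_\eps)$ is bounded above and below, uniformly in $U$. Hence the definitions make sense, and
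\begin{equation}\label{eq:slope}
\int_a^b\frac{F_\eps}{UG_\eps}\,\dd y=q\,\bigl(b-E_\eps(a,U)\bigr)\quad\text{with } c\le q\le C .
\end{equation}
It follows that, uniformly in $U$,
\begin{gather}
|E_\eps(a,U)-E(\tilde a,U)|+|\Theta_\eps(a,U)-\Theta(\tilde a,U)|\le C(|a-\tilde a|+|\eps|),\label{eq:lip}\\
E(a,U)-E(\tilde a,U)\ge c(\tilde a-a)\quad\text{for }a\le\tilde a.\label{eq:mono}
\end{gather}
Every strategy therefore satisfies $b_n^{\min}\le b_n\le b_n^{\max}$, where the $b_n^{\min}$ are generated by $U^{\min}$. Equality $b_N=b_N^{\max}$ holds only for the \emph{maximal strategy} $(b_1^{\max},\dots,b_N^{\max})$.

To compare true orbits with passages, let $b_*=\min\{b_1^{\min},\hat b\}$ and choose, in this order, compact intervals
\begin{itemize}
\item $K_-\subset J_-$, whose interior contains $a_1$ and $\Pi([b_*,\hat b])$;
\item $K_+\subset J_+$, whose interior contains $\hat b$ and all exit points from $K_-$;
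\item $I\subset J$, whose interior contains $K=K_-\cup K_+\cup\Pi(K_+)$.
\end{itemize}
Take $\rho>0$ with $K\cap[-8\rho,8\rho]=\emptyset$. One more smallness condition on $\rho$ appears below, and $\delta_0>0$ is then chosen small depending on $\rho$.

In the strip $I\times[0,\delta_0]$, for $|y|\ge\rho/2$, follow the equation $\dd y/\dd z=(h/f)|_{\eps=0}$ down to $z=0$ and call the foot $\widetilde Y(y,z)$. This function is $C^1$ and $\widetilde Y=y+\OO(z)$. The variational equation gives $\widetilde Y_y=1+\OO(z)$. Put $Y=y+\chi(y)(\widetilde Y-y)$, where $\chi$ is smooth, vanishes near $[-\rho/2,\rho/2]$ and equals $1$ for $|y|\ge\rho$. Then
\begin{equation}\label{eq:Y}
Y=y+\OO(z),\qquad Y_y=1+\OO(z),\qquad Y=A\ \text{ for }y\le-\rho,\qquad Y=B\ \text{ for }y\ge\rho .
\end{equation}

Given $a$ and $\eps$, say that $u(\tau)$ and $U(y)$ \emph{correspond} if $u(\tau)=U(\bar y(\tau))$, where $\bar y'=uG_\eps(\bar y)$ and $\bar y(0)=a$. Every $u$ has a corresponding $U$, because $\bar y$ is increasing and bi-Lipschitz while it stays in $I$. Every $U$ has a corresponding $u$, obtained by inverting $y\mapsto\int_a^y(UG_\eps)^{-1}$.

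\begin{proposition}\label{prop:passage}
There is $C_0>0$ such that the following holds for all $\delta\in(0,\delta_0]$, all small $\eps>0$ and all controls $u$. An orbit starting at $z=\delta$, $Y=a\in K_-$ stays in $I\times(0,\delta)$ until it returns to $z=\delta$, after a slow time $\theta$, at a point with $Y=b\in K_+$. If $U$ corresponds to $u$, then
\[
|b-E_\eps(a,U)|+|\theta-\Theta_\eps(a,U)|\le C_0\,\eps\delta .
\]
\end{proposition}

\begin{proof}
Since $\nabla Y\cdot X=0$ for $|y|\ge\rho$, in the strip we have
\[
Y'=uG_\eps(Y)+r_1,\qquad \eps(\log z)'=f=F_\eps(Y)+r_2,
\]
with $|r_1|\le Cz(1+\eps^{-1}\mathbf 1_{|y|\le\rho})$ and $|r_2|\le Cz$. Let $v_-=\frac12u_m\min_IG$ and $v_+=2u_M\max_IG$. For small $\delta_0$ and $\eps$ we have:
\begin{itemize}
\item $|Y-y|\le\rho/2$ and $|f|\le2\max_I|F|$;
\item $f\operatorname{sign}y\ge c$ for $|y|\ge\rho$;
\item $v_-\le Y'\le v_+$ whenever $|y|>\rho$ or $z\le\eps^2$.
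\end{itemize}
Let $\theta$ be the first positive time at which $z=\delta$ or $Y=\max K_+$.

While $Y\le-2\rho$ we have $z'\le-cz/\eps$, so this stage contributes at most $C\eps\delta$ to $\int z\,\dd\tau$. During it $Y$ crosses $[\bar a,\bar a/2]$, where $\bar a=\max K_-$. Hence $\eps\log z$ drops by at least a constant $c_0>0$ that does not depend on $\rho$.

While $|Y|\le2\rho$ and $z\le\eps^2$, the quantity $\eps\log z$ rises by at most $8\rho\max_I|F|/v_-$. We choose $\rho$ so that this is at most $c_0/2$. By continuity, $z\le\delta e^{-c_0/(2\eps)}<\eps^2$ until $Y=2\rho$.

From then until $\theta$ we have $Y'\ge v_-$, $z'\ge cz/\eps$ and $z\le\delta$, which contributes another $C\eps\delta$. Altogether $\theta\le C$ and $\int_0^\theta(|r_1|+|r_2|)\,\dd\tau\le C\eps\delta$. Gronwall's inequality gives $|Y-\bar y|\le C\eps\delta$ on $[0,\theta]$, whence
\[
\int_a^{\bar y(\theta)}\frac{F_\eps}{UG_\eps}\,\dd y=\int_0^\theta F_\eps(\bar y)\,\dd\tau=\eps\log\frac{z(\theta)}{\delta}+\OO(\eps\delta).
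\]
If $Y(\theta)=\max K_+$, the left side is at least $c$ by \eqref{eq:slope}, which contradicts $z(\theta)\le\delta$. So $z(\theta)=\delta$, and \eqref{eq:slope} gives $\bar y(\theta)=E_\eps(a,U)+\OO(\eps\delta)$. The estimate for $\theta=\int_a^{\bar y(\theta)}(UG_\eps)^{-1}\dd y$ follows.
\end{proof}

\subsection{Unified formulation}

Decrease $\delta_0$ so that $\delta_0<z_0$ and so that, for $\delta\le\delta_0$, the line $z=\delta$ is crossed once by $\gamma_0$ and twice by each $\gamma(b)$, $b\in K_+$, always transversally and inside the strip. Fix $\delta$. We call the pieces of an orbit above this line \emph{jumps} and those below it \emph{passages}. The initial jump has number $0$, and jump $n$ follows passage $n$. The entry and exit points $a_n^\eps,b_n^\eps$ are the values of $Y$ at the endpoints $Q_n^-,Q_n^+$ of passage $n$.

The arcs just mentioned spend a bounded fast time above $z=\delta$. By Gronwall's inequality, a jump starting on one of them follows it within $\OO(\eps)$, whatever the control. So it takes slow time $\OO(\eps)$, and
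\begin{equation}\label{eq:jump}
a_1^\eps=a_1+\OO(\eps),\qquad a_{n+1}^\eps=\Pi(b_n^\eps)+\OO(\eps),\qquad \max_{\text{jump }n}z=H(b_n^\eps)+\OO(\eps).
\end{equation}
These constants may depend on $\delta$. Call an orbit from $(y_0,z_0)$ to the target \emph{simple} if it is injective and meets the target only at its endpoint.

\begin{proposition}\label{prop:spiral}
For small $\eps$, every simple orbit has finitely many passages, say $N\ge1$, and ends during jump $N$. Moreover $a_n^\eps\in K_-$, $b_n^\eps\in K_+$, each passage lasts at least $c$, and
\[
b_1^\eps<\dots<b_N^\eps,\qquad b_N^\eps\ge\hat b-C\eps .
\]
If $T_\eps<\infty$, then it is attained, and every time-optimal orbit is simple.
\end{proposition}

\begin{proof}
Jump $0$ misses the target and $a_1^\eps\in K_-$. Proposition \ref{prop:passage} and \eqref{eq:lip} give $b_1^\eps\ge b_*-C\eps$. Suppose that $b_1^\eps<\dots<b_n^\eps$ and that jump $n$ misses the target. By \eqref{eq:jump} and Lemma \ref{lem:fast}, $b_n^\eps\le\hat b+C\eps$. Hence $a_{n+1}^\eps\in K_-$, and Proposition \ref{prop:passage} applies to passage $n+1$. The constants do not depend on $n$.

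We show that $b_{n+1}^\eps>b_n^\eps$ by the trapping argument of Poincar\'e and Bendixson. Equality is excluded by injectivity. Suppose that $b_{n+1}^\eps<b_n^\eps$, so that $Q_{n+1}^-,Q_{n+1}^+,Q_n^+$ lie on $z=\delta$ in this order. Let $W$ be the union of the open region between jump $n$ and this line, the open region between passage $n+1$ and this line, and the segment $(Q_{n+1}^-,Q_{n+1}^+)$. It is an open subset of $\{z<\hat z\}$. Its boundary consists of the orbit from $Q_n^+$ to $Q_{n+1}^+$ and the segment $(Q_{n+1}^+,Q_n^+)$.

Just after $Q_{n+1}^+$ the orbit is in $W$. It cannot meet the first part of the boundary, being injective. It cannot meet the second part either: near that segment $W$ lies above the line, while $z'>0$ for every control. So the orbit never reaches the target, a contradiction.

Each passage runs from $K_-$ to $K_+$ and so lasts at least $c$. The induction therefore stops at some $N$. The bound on $b_N^\eps$ follows from \eqref{eq:jump} and Lemma \ref{lem:fast}. In particular, all simple orbits lie in one compact subset of $\Omega$.

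System \eqref{eq:sys} is affine in $u\in[u_m,u_M]$. By Filippov's theorem \cite[Chapter 9]{C}, if some orbit reaches the target within a given compact set, then there is a fastest such orbit. It is simple, since a loop could be cut out. Applied to the image of an arbitrary orbit, this shows that $T_\eps$ is the infimum over simple orbits. Applied to the compact set containing all simple orbits, it shows that $T_\eps$ is attained.
\end{proof}

\section{The minimum-time problem in the singular limit}\label{sec:singular}

\subsection{Existence of an optimal strategy}

\begin{lemma}\label{lem:uncross}
Let $(a,b),(\tilde a,\tilde b)\in D$ with $a\le\tilde a$ and $b\le\tilde b$. Then $(a,\tilde b),(\tilde a,b)\in D$ and
\[
S(a,\tilde b)+S(\tilde a,b)\le S(a,b)+S(\tilde a,\tilde b).
\]
\end{lemma}

\begin{proof}
Take fastest controls $U,\widetilde U$, and put $w(y)=\int_a^yF/(UG)$ and $\tilde w(y)=\int_{\tilde a}^yF/(\widetilde UG)$. Then $w(\tilde a)\le0=\tilde w(\tilde a)$ and $w(b)=0\ge\tilde w(b)$. So $w(y_*)=\tilde w(y_*)$ for some $y_*\in[\tilde a,b]$. Exchanging the two controls to the right of $y_*$ gives passages from $a$ to $\tilde b$ and from $\tilde a$ to $b$ with the same total duration.
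\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put
\begin{equation}\label{eq:taustar}
\tau_*=\int_0^{\min\{b_1^{\min},\,b_2^{\min}\}}\frac{\dd y}{u_MG(y)} .
\end{equation}
It suffices to consider strategies with $b_n<\hat b\le b_N$ for $n<N$. If the exit points increase strictly, they are all at least $b_1^{\min}$, so each passage lasts at least $\tau_*$.

Otherwise let $k$ be the first index with $b_{k+1}\le b_k$. Then $b_k\ge b_1^{\min}$ and hence $b_{k+1}\ge b_2^{\min}$. Let $j$ be the first index after $k$ with $b_j>b_k$. It exists because $b_N>b_k$, and $j\ge k+2$. From $b_{j-1}\le b_k$ we get $a_{k+1}\le a_j$, and also $b_{k+1}<b_j$. Lemma \ref{lem:uncross} gives
\[
S(a_{k+1},b_j)\le S(a_{k+1},b_{k+1})+S(a_j,b_j)-S(a_j,b_{k+1}),\qquad S(a_j,b_{k+1})\ge\tau_* .
\]
So deleting $b_{k+1},\dots,b_{j-1}$ gives a shorter strategy that is faster by at least $\tau_*$. After finitely many deletions the exit points increase.

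Thus $T$ is an infimum over increasing strategies, and those of duration at most $T+1$ have length at most $(T+1)/\tau_*$. For each $N$, the strategies of length $N$ with $b_N\ge\hat b$ form a compact set, on which the duration is lower semicontinuous. Hence $T$ is attained. Every optimal strategy is increasing and has $N\le T/\tau_*$.

It follows that $a_2>\dots>a_N$. If $N\ge2$ and $a_1\le a_2$, Lemma \ref{lem:uncross} would let us delete $b_1$ and save time. So $a_1>a_2$.
\end{proof}

\begin{remark}
A strategy stopped at the target and containing a passage shorter than $\tau_*$ is not increasing, so it lasts at least $T+\tau_*$. The hypothesis of \cite[Theorem 1(v).2]{BKS} therefore always holds, with $\tau_{\min}=\tau_*$.
\end{remark}

\subsection{Dependence on the target}

\begin{lemma}\label{lem:steer}
Given $N_*$ and $d>0$, there are $s_0,C>0$ with the following property. If a strategy has length $N\le N_*$ and $b_N\le b_N^{\max}-d$, then for $0\le s\le s_0$ some strategy of length $N$ has last exit point at least $b_N+s$ and is slower by at most $Cs$.
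\end{lemma}

\begin{proof}
All points involved lie in fixed compact subsets of $J_\pm$. With $b_0^{\max}-b_0$ read as $0$, \eqref{eq:lip} gives
\[
b_n^{\max}-b_n\le C(b_{n-1}^{\max}-b_{n-1})+\Pi^{\max}(a_n)-b_n .
\]
So $\Pi^{\max}(a_m)-b_m\ge cd$ for some $m$. Take fastest controls $U_n$ and replace $1/U_m$ by $(1-\varsigma)/U_m+\varsigma/U^{\max}$, where $\varsigma\in[0,1]$. By \eqref{eq:slope}, the first integral in \eqref{eq:passage} over $[a_m,b_m]$ now lies in $[-C\varsigma,-cd\varsigma]$, and $b_m$ increases by an amount between $cd\varsigma$ and $C\varsigma$. Keep the other controls. By \eqref{eq:lip}, \eqref{eq:mono} and $\Pi'<0$, the last exit point increases by at least $cd\varsigma$ and the duration by at most $C\varsigma$. Take $\varsigma=s/(cd)$.
\end{proof}

\begin{lemma}\label{lem:lipT}
If $T<\infty$ and $\hat b$ is not critical, then $T(a_1,\cdot)$ is finite and Lipschitz near $\hat b$.
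\end{lemma}

\begin{proof}
The function is nondecreasing, and it is finite near $\hat b$ because some $b_n^{\max}>\hat b$. By Theorem \ref{thm:main}(i), optimal strategies for nearby targets have length at most some $N_*$. Choose a small $d>0$ with $|b_n^{\max}-\hat b|\ge2d$ for $n\le N_*$. Let $\hat b-d\le x<\tilde x\le\hat b+d$ with $\tilde x-x\le s_0$, and take an optimal strategy for $x$. Since $b_N^{\max}\ge x$, we have $b_N^{\max}\ge\hat b+2d$. Either $b_N\ge\tilde x$ already, or Lemma \ref{lem:steer} applies with $s=\tilde x-x$. In both cases $T(a_1,\tilde x)\le T(a_1,x)+C(\tilde x-x)$.
\end{proof}

\begin{lemma}\label{lem:interior}
If an optimal strategy of length $N$ has $b_N^{\max}>\hat b$, then $(a_n,b_n)\in D^\circ$ for all $n$.
\end{lemma}

\begin{proof}
Otherwise some passage uses $U^{\max}$ or $U^{\min}$, and its control equals $u_m$ on one side of $0$. Set it equal to $u_M$ on $[-s,s]$ and keep all other controls. Since $|F|\le Cs$ on $[-s,s]$, \eqref{eq:slope} and \eqref{eq:lip} show that all entry and exit points move by $\OO(s^2)$. The duration therefore drops by at least $cs-\OO(s^2)$. If the last exit point falls below $\hat b$, Lemma \ref{lem:steer} with $d=b_N^{\max}-\hat b$ restores it at cost $\OO(s^2)$. For small $s$ this contradicts optimality.
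\end{proof}

\subsection{Multipliers and sensitivity}

Let $\psi(x)=\min\{x/u_m,x/u_M\}$ and
\[
L(a,b,\eps;\mu)=\int_a^b\frac{\psi(1+\mu F_\eps)}{G_\eps}\,\dd y,\qquad p(y,\mu)=\frac{\psi(1+\mu F(y))}{G(y)} .
\]
For $y\ne0$ the function $p(y,\cdot)$ is injective. The Lagrangian $\int_a^b(1+\mu F_\eps)/(UG_\eps)\,\dd y$ is affine in $\mu$ and in $1/U$, and $1/U$ ranges over a weak-$*$ compact convex set. So the minimax theorem \cite{Sion} gives $S_\eps(a,b)=\sup_\mu L(a,b,\eps;\mu)$.

At $\eps=0$, the limits of $L/|\mu|$ as $\mu\to+\infty$ and $\mu\to-\infty$ are $\int_a^bF/(U^{\max}G)$ and $-\int_a^bF/(U^{\min}G)$. Both are negative on $D^\circ$. Near a point of $D^\circ\times\{0\}$ the supremum is therefore a maximum over a fixed compact interval, and $S_\eps(a,b)$ is Lipschitz in $(a,b,\eps)$.

For $(a,b)\in D^\circ$ let $M(a,b)$ be the set of maximizers at $\eps=0$. It is a compact interval, since $L$ is concave in $\mu$. For every $\mu\in M(a,b)$, a fastest control minimizes the Lagrangian pointwise. Thus, almost everywhere on $\{1+\mu F\ne0\}$, it equals
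\[
U^\mu(y)=\begin{cases}u_M,&1+\mu F(y)\ge0,\\ u_m,&1+\mu F(y)<0.\end{cases}
\]

\begin{lemma}\label{lem:M}
If $M(a,b)$ is not a single point, then $1+\mu F\ge0$ on $[a,b]$ for all $\mu\in M(a,b)$, and the fastest control is the constant $u_M$.
\end{lemma}

\begin{proof}
Suppose that $1+\mu F$ is negative somewhere. It equals $1$ at $0$, so $F$ takes all values near $-1/\mu$. For any nearby $\tilde\mu\ne\mu$, the functions $1+\mu F$ and $1+\tilde\mu F$ then have opposite signs on a nonempty open set. So $\mu$ and $\tilde\mu$ cannot both be maximizers, which proves the first claim. For $\mu$ interior to $M(a,b)$ it follows that $1+\mu F>0$ on $[a,b]$, which proves the second.
\end{proof}

Call an optimal strategy \emph{regular} if $b_N^{\max}>\hat b$ and if, in case $b_N=\hat b$, it differs from $(b_1^0,\dots,b_N^0)$. When $\hat b\notin\{b_n^{\max},b_n^0:n\ge1\}$, all optimal strategies are regular. For $\xx$ near a regular strategy $\bb$, and small $\xi=(\xi_0,\dots,\xi_{N-1})$ and $\eps$, Lemma \ref{lem:interior} allows us to define
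\[
\mathcal T(\xx,\xi,\eps)=S_\eps(a_1+\xi_0,x_1)+\sum_{n=2}^NS_\eps\bigl(\Pi(x_{n-1})+\xi_{n-1},x_n\bigr).
\]
Here $\xi_n$ is a displacement of the landing point of jump $n$.

\begin{proposition}\label{prop:mult}
For a regular optimal strategy there are unique $\mu_n\in M_n:=M(a_n,b_n)$ and $\lambda_0,\dots,\lambda_N$ such that
\begin{equation}\label{eq:KKT}
\lambda_{n-1}=-p(a_n,\mu_n),\qquad \lambda_n\Pi'(b_n)=-p(b_n,\mu_n)\qquad(1\le n\le N),
\end{equation}
and such that $\kappa:=p(b_N,\mu_N)$ satisfies $\kappa\ge0$ and $\kappa(b_N-\hat b)=0$.
\end{proposition}

\begin{proof}
Near $\bb$, the function $\mathcal T(\cdot,0,0)$ is a maximum, over $(\mu_1,\dots,\mu_N)$ in a compact box, of sums of the functions $L$. Their gradients are jointly continuous. Let $\mathcal G$ be the set of gradients at $\bb$ for $(\mu_n)\in\prod M_n$. Their components are $p(b_n,\mu_n)-\Pi'(b_n)p(a_{n+1},\mu_{n+1})$ for $n<N$, and $p(b_N,\mu_N)$. By Danskin's theorem \cite{Dan}, the derivative of $\mathcal T(\cdot,0,0)$ in a direction $\eta$ is $\max_{v\in\mathcal G}v\cdot\eta$.

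By Lemma \ref{lem:M} the gradient is affine on $\prod M_n$, so $\mathcal G$ is compact and convex. If it missed the cone $\{(0,\dots,0,\kappa):\kappa\ge0,\ \kappa(b_N-\hat b)=0\}$, a separating vector would be a direction of descent compatible with $x_N\ge\hat b$. This proves existence.

By \eqref{eq:KKT} and the injectivity of $p(y,\cdot)$, any one $\mu_n$ determines all the multipliers. If $b_N>\hat b$, then $\kappa=0$ determines $\mu_N$. If $b_N=\hat b$, regularity and Lemma \ref{lem:M} show that some $M_m$ is a single point.
\end{proof}

Under (N1), put
\begin{equation}\label{eq:sigma}
\sigma_n(\mu)=\int_{a_n}^{b_n}\frac1{U^\mu}\,\frac{\partial}{\partial\eps}\Big|_{\eps=0}\frac{1+\mu F_\eps}{G_\eps}\,\dd y,\qquad \sigma=\sum_{n=1}^N\sigma_n(\mu_n).
\end{equation}
The function $\mathcal T$ need not be differentiable, since some $M_n$ may be intervals. The next result moves the exit points so as to avoid the resulting corners.

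\begin{proposition}\label{prop:sens}
Assume \textup{(N1)} and let $\bb$ be a regular optimal strategy. There is a linear map $(\xi,\zeta,\eps)\mapsto\eta\in\mathbb R^N$, with $\eta_N=\zeta$ if $b_N=\hat b$, such that
\[
\mathcal T(\xx+\eta,\xi,\eps)=\mathcal T(\xx,0,0)+\sum_{n=0}^{N-1}\lambda_n\xi_n+\kappa\zeta+\sigma\eps+o(|\xi|+|\zeta|+|\eps|)
\]
as $\xx\to\bb$ and $(\xi,\zeta,\eps)\to0$ jointly.
\end{proposition}

\begin{proof}
Fix $n$ and put $\ell_\mu(v)=-p(a_n,\mu)v_1+p(b_n,\mu)v_2+\sigma_n(\mu)v_3$ for $v\in\mathbb R^3$. As $w\to(a_n,b_n,0)$, $v\to0$ and $\tilde\mu\to\mu$,
\begin{equation}\label{eq:Ldiff}
L(w+v;\tilde\mu)-L(w;\tilde\mu)=\ell_\mu(v)+o(|v|).
\end{equation}
For the endpoints this follows from the continuity of the integrand. For $\eps$ it follows by dominated convergence, because $\psi$ is Lipschitz and is linear near $1+\mu F(y)$ for almost every $y$.

If $M_n$ is not a point, then $\ell_\mu$ is affine in $\mu\in M_n$ by Lemma \ref{lem:M}. Its slope is a linear form $\omega_n$, whose first two coefficients $-F(a_n)/(u_MG(a_n))$ and $F(b_n)/(u_MG(b_n))$ are nonzero. If $M_n$ is a point, put $\omega_n(v)=v_1+v_2$.

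The increment of $\max_\mu L$ from $w$ to $w+v$ lies between two increments \eqref{eq:Ldiff}: the one with $\tilde\mu$ a maximizer at $w$, and the one with $\tilde\mu$ a maximizer at $w+v$. These maximizers accumulate only in $M_n$. Hence
\begin{equation}\label{eq:Sdiff}
\max_\mu L(w+v;\mu)-\max_\mu L(w;\mu)=\ell_{\mu_n}(v)+o(|v|),
\end{equation}
provided that $\omega_n(v)=0$ or that $M_n$ is a point.

The argument of the $n$th term of $\mathcal T$ changes by $v^n=(\Pi'(b_{n-1})\eta_{n-1}+\xi_{n-1},\,\eta_n,\,\eps)$, where the term with $\eta_0$ is absent. This holds up to an error $o(|\eta|)$, which is harmless because $S_\eps$ is Lipschitz. If $b_N>\hat b$, solve $\omega_n(v^n)=0$ successively for $\eta_1,\dots,\eta_N$. If $b_N=\hat b$, pick $m$ such that $M_m$ is a point. Solve the equations with $n<m$ forwards for $\eta_1,\dots,\eta_{m-1}$. Then set $\eta_N=\zeta$ and solve those with $n>m$ backwards for $\eta_{N-1},\dots,\eta_m$.

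Now \eqref{eq:Sdiff} applies to every term. In the sum, $\eta_1,\dots,\eta_{N-1}$ cancel by \eqref{eq:KKT}, and $\kappa\eta_N=\kappa\zeta$ in both cases.
\end{proof}

\subsection{(Non-)uniqueness of the optimal strategy}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Each $b_n^{\max}$ and each $b_n^0$ is strictly monotone in $a_1$. After discarding countably many $a_1$, all optimal strategies are therefore regular. For each of them, Proposition \ref{prop:sens} with only $\xi_0$ nonzero gives
\begin{equation}\label{eq:super}
T(a_1+\xi_0,\hat b)\le T(a_1,\hat b)+\lambda_0\xi_0+o(|\xi_0|).
\end{equation}
The number $\lambda_0$ determines the strategy. Indeed, it determines $\mu_1$ by \eqref{eq:KKT}, then $b_1=E(a_1,U^{\mu_1})$ by (N1), then $\lambda_1$, and so on until $b_n\ge\hat b$.

So two different optimal strategies give \eqref{eq:super} with two different values of $\lambda_0$. If $q$ is a rational number strictly between them, $a_1$ is a strict local maximum point of $a\mapsto T(a,\hat b)-qa$. Any function on an interval has at most countably many strict local maximum points, and there are countably many $q$.
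\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:toy}]
Write $\alpha_n=-a_n$ and $\alpha=\alpha_1$. By Theorem \ref{thm:main}(i) and Lemma \ref{lem:P}, optimal strategies exist and satisfy
\begin{equation}\label{eq:order}
\alpha_n<\alpha_{n+1}=P(b_n)<b_n<\hat b\qquad(n<N).
\end{equation}
If $\alpha\ge\hat b$, this forces $N=1$. A passage of duration $\theta$ has $0=\int_0^\theta y\,\dd\tau\le-\alpha\theta+u_M\theta^2/2$, with equality only for $u\equiv u_M$. So $b_1=\alpha$ is the only optimal strategy.

From now on $\alpha<\hat b$. Then $\alpha_n<b_n$ for all $n$, and $b_N=\hat b$ by \eqref{eq:twist}. An optimal strategy is thus either regular, in which case $b_n<R\alpha_n$ for all $n$, or maximal with $b_N^{\max}=\hat b$. The tail $(b_2,\dots,b_N)$ of an optimal strategy is optimal from $\alpha_2$.

\medskip\noindent\textbf{1) One optimal strategy per length.}
If $b_N^{\max}=\hat b$, only one strategy of length $N$ reaches the target. For a regular strategy, $\mu_n=1/s_n$ with $s_n$ as in \eqref{eq:toyS}. Put $k_n=\alpha_n/s_n>1$ and $\varphi(k)=(R^2-(R^2-1)k^{-2})^{1/2}$. Then \eqref{eq:toyS} and \eqref{eq:KKT} become
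\[
b_n=\alpha_n\varphi(k_n),\qquad \alpha_{n+1}=P(b_n),\qquad k_{n+1}=1+\frac{1+k_n\varphi(k_n)}{R^2P'(b_n)} .
\]
The functions $\varphi$, $P$ and $1/P'$ are strictly increasing, so every $b_n$ is a strictly increasing function of $k_1$. Hence $b_N=\hat b$ has at most one solution for each $N$.

The recursion also shows that a regular strategy is determined by $\alpha$ and $b_1$, while $b_1=R\alpha$ singles out the maximal one. Optimal strategies with the same first exit point therefore coincide. This remains true if they start from different entry points, because their tails can be exchanged.

\medskip\noindent\textbf{2) The length is monotone.}
Let $\bb$ and $\tilde\bb$ be optimal from $\alpha<\tilde\alpha<\hat b$, with lengths $N$ and $\widetilde N$. We claim that $\widetilde N\le N$. If $\tilde b_1<b_1$, then $\alpha<\tilde\alpha<\tilde b_1<b_1\le R\alpha$, and \eqref{eq:twist} gives
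\[
S[\alpha,\tilde b_1]+S[\tilde\alpha,b_1]<S[\alpha,b_1]+S[\tilde\alpha,\tilde b_1].
\]
Exchanging the two strategies would lower the sum of their durations, which is impossible. If $\tilde b_1=b_1$, the strategies coincide. If $\tilde b_1>b_1$, then either $\widetilde N=1$ or we may pass to the tails, which start from $P(b_1)<P(\tilde b_1)$. The claim follows by induction.

Two different optimal strategies from the same $\alpha$ have lengths $N>\widetilde N$ by Step 1. The tail of the longer one starts from $\alpha_2>\alpha$, so the claim gives $N-1\le\widetilde N$. Hence there are at most two optimal strategies, and their lengths are consecutive. The claim also shows that each pair of consecutive lengths occurs for at most one $\alpha$, and that the lengths are bounded when $\alpha$ is bounded away from $0$. So the points of non-uniqueness can accumulate only at $0$.

\medskip\noindent\textbf{3) Long maximal strategies are not optimal.}
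We have $b_N^{\max}=\hat b$ exactly when $\alpha=m_N$, where $m_1=\hat b/R$ and $m_n=\Phi^{-(n-1)}(m_1)\downarrow0$. The maximal passage from $\alpha$ lasts $(R^2+R)\alpha/u_M$.

Let $d>0$ satisfy $m_1+d<\Phi(m_1)$ and put $\tilde m_n=\Phi^{-(n-1)}(m_1+d)$, so that $m_n<\tilde m_n<\Phi(m_n)$. On $[0,\Phi(m_1)]$ the map $\Phi^{-1}$ is $C^1$, its iterates tend uniformly to $0$, and its slope at $0$ is $1/R<1$. Therefore $\sum_n(\tilde m_n-m_n)\le Cd$.

Starting from $m_N$, make one passage with exit point $P^{-1}(\tilde m_N)\in(m_N,Rm_N)$, at cost at most $Cm_N$. Then make $N-1$ maximal passages, which lead to the entry point $-(m_1+d)$. Finish with the fastest passage to $\hat b$. Since $m_1+d<P(\hat b)<\hat b$, formula \eqref{eq:toyS} applies and gives
\[
u_M\bigl(S[m_1+d,\hat b]-S[m_1,\hat b]\bigr)=R^2d-R\sqrt{(R^2-1)(2m_1d+d^2)} .
\]
The new duration minus that of the maximal strategy is thus at most $Cm_N+Cd-c\sqrt d$, with constants independent of $N$ and $d$. Fixing a small $d$, we see that this is negative for all $N\ge N_0$, say.

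\medskip\noindent\textbf{4) Infinitely many ties.}
By Step 3, every optimal strategy from $\alpha<m_{N_0}$ is regular. Its first pair lies in $D^\circ$, so $T$ is upper semicontinuous in $\alpha$ there.

Suppose that the optimal strategy were unique on some interval $(0,\bar\alpha)$ with $\bar\alpha\le m_{N_0}$, and call its length $N(\alpha)$. Let $\alpha^j\to\alpha$ in this interval. The lengths $N(\alpha^j)$ are bounded. Along any subsequence on which they are constant, the strategies accumulate at a strategy from $\alpha$ of that length. Its duration is at most $\limsup T(-\alpha^j,\hat b)\le T(-\alpha,\hat b)$, so it is the optimal one. Hence $N(\alpha)$ is locally constant, and therefore constant. But $N(\alpha)>n$ for $\alpha<m_n$. This contradiction shows that points of non-uniqueness occur arbitrarily close to $0$.
\end{proof}

\section{Extension to positive \texorpdfstring{$\eps$}{epsilon}}\label{sec:eps}

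\subsection{The error estimate}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Take $\delta=\delta_0$. Consider a true orbit with $N\le N_*$ passages, all entering in $K_-$. Let $U_n$ correspond to its control during passage $n$, and apply $U_1,\dots,U_N$ in the singular problem from $a_1$. Proposition \ref{prop:passage}, \eqref{eq:lip} and \eqref{eq:jump} give, by induction on $n$,
\begin{equation}\label{eq:shadow}
|a_n^\eps-a_n|+|b_n^\eps-b_n|+|\theta_n-\Theta(a_n,U_n)|\le C\eps ,
\end{equation}
where $\theta_n$ is the true duration of passage $n$ and $C$ depends on $N_*$. Conversely, let a strategy of length at most $N_*$ have its entry points in a fixed compact subset of the interior of $K_-$. Choose fastest controls $U_n$. During passage $n$ use the control $u$ corresponding to $U_n$ and $a_n^\eps$, and during the jumps use any control. The same induction shows that $a_n^\eps\in K_-$ and that \eqref{eq:shadow} holds.

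For the lower bound in \eqref{eq:sandwich} we may assume $T_\eps\le T+1$. By Proposition \ref{prop:spiral}, a time-optimal orbit has a bounded number of passages and $b_N^\eps\ge\hat b-C\eps$. By \eqref{eq:shadow}, there is a strategy with $b_N\ge\hat b-C\eps$ and duration at most $T_\eps+C\eps$.

For the upper bound we may assume that some target larger than $\hat b$ is reachable. Take an optimal strategy for $\hat b+C_1\eps$. For small $\eps$, Theorem \ref{thm:main}(i) bounds its length independently of $C_1$ and gives $b_n\in[b_*,\hat b+C_1\eps]$ for $n<N$. So the converse construction applies, and $b_N^\eps\ge\hat b+(C_1-C)\eps$. If $C_1$ is large, jump $N$ reaches $\hat z$, by \eqref{eq:jump} and Lemma \ref{lem:fast}. The jumps add $\OO(\eps)$ to the time. This proves \eqref{eq:sandwich}. The same construction with $C_1=0$, which needs only $T<\infty$, reaches $\hat z-C\eps$ by time $T+C\eps$.

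If the target is not critical, \eqref{eq:sandwich} and Lemma \ref{lem:lipT} give $|T_\eps-T|\le C\eps$, and $T_\eps$ is attained by Proposition \ref{prop:spiral}. The strategies associated above with time-optimal orbits have bounded length, $b_N\ge\hat b-C\eps$ and duration at most $T+C\eps$. By compactness and lower semicontinuity, a subsequence has constant length and converges to an optimal strategy. By \eqref{eq:shadow}, so do the true exit points.
\end{proof}

\subsection{The first-order term}

Assume the hypotheses of Theorem \ref{thm:main}(iv), and let $X_1=\partial_\eps(h,f)|_{\eps=0}$. Since $\nabla A\cdot X=0$, along a jump we have, uniformly in the control,
\begin{equation}\label{eq:Adot}
\dot A=\eps\,V(y,z,u)+o(\eps),\qquad V(y,z,u)=u\,g(y,z,0)\,A_y+z\,\nabla A\cdot X_1 .
\end{equation}
Let $\bb$ be an optimal strategy, with multipliers $\lambda_n$. Let $\gamma_n^\delta$ be the part in $\{z\ge\delta\}$ of $\gamma_0$ for $n=0$, and of $\gamma(b_n)$ for $n\ge1$. The last arc is stopped at its first point of height $\hat z$. With $t$ the time of the fast subsystem and $\sigma$ as in \eqref{eq:sigma}, define
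\begin{equation}\label{eq:T1}
T^{(1)}(\bb)=\lim_{\delta\to0}T^{(1)}_\delta(\bb),\qquad
T^{(1)}_\delta(\bb)=\sigma+\sum_{n=0}^N\int_{\gamma_n^\delta}\Bigl(1+\min_{u\in[u_m,u_M]}\lambda_nV(y,z,u)\Bigr)\dd t .
\end{equation}
The integrand counts the time spent in a jump and the effect of displacing its landing point. Individual integrals may diverge like $\log\delta$, but the divergences cancel.

\begin{lemma}\label{lem:limit}
The limit in \eqref{eq:T1} exists and is finite.
\end{lemma}

\begin{proof}
Note that $\max_uu\,\psi(x)=x$ for every real $x$. Near the end of arc $n-1$, \eqref{eq:Y} gives $V=uG(a_n)+\OO(z)$. By \eqref{eq:KKT} the integrand there is
\[
1-\max_uu\,\psi(1+\mu_nF(a_n))+\OO(z)=-\mu_nf(y,z,0)+\OO(z).
\]
Near the start of arc $n$ we have $V=uG(b_n)\Pi'(b_n)+\OO(z)$, and the integrand is again $-\mu_nf(y,z,0)+\OO(z)$, with the same $\mu_n$. Along the fast flow $f\,\dd t=\dd\log z$. Lowering $\delta$ to $\tilde\delta$ therefore adds $\mu_n\log(\delta/\tilde\delta)+\OO(\delta)$ at the first place and $-\mu_n\log(\delta/\tilde\delta)+\OO(\delta)$ at the second. Hence $|T^{(1)}_\delta-T^{(1)}_{\tilde\delta}|\le C\delta$.
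\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
We let $\eps\to0$ with $\delta$ fixed, and then let $\delta\to0$. Terms $o(\eps)$ and $\OO(\eps)$ may depend on $\delta$. The constants $C$, and those in $\OO(\eps\delta)$, do not.

\medskip\noindent\textbf{1) Lower bound.}
Take time-optimal orbits, with $\eps\to0$, whose exit points $\bb^\eps$ converge to an optimal strategy $\bb$. Changing $\delta$ moves the exit points by $\OO(\eps)$, so $\bb$ does not depend on $\delta$.

Jump $n$ converges to $\gamma_n^\delta$, and its fast duration $t_n^\eps$ converges to that of $\gamma_n^\delta$. For $n=N$ this uses (N2): the first point of $\gamma(b_N)$ at height $\hat z$ is either a transversal crossing or the only point at that height. Let $\xi_n=\OO(\eps)$ be the increment of $A$ along jump $n$. By \eqref{eq:Adot},
\begin{equation}\label{eq:jumplow}
\sigma\eps+\sum_{n=0}^N(\eps t_n^\eps+\lambda_n\xi_n)\ge\eps\,T^{(1)}_\delta(\bb)+o(\eps).
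\end{equation}
By \eqref{eq:Y}, $a_1^\eps=a_1+\xi_0$ and $a_{n+1}^\eps=\Pi(b_n^\eps)+\xi_n$. Put $\xi=(\xi_0,\dots,\xi_{N-1})$. Proposition \ref{prop:passage} and the Lipschitz continuity of $S_\eps$ give
\[
\sum_n\theta_n\ge\mathcal T(\bb^\eps,\xi,\eps)-C\eps\delta .
\]
Let $B^\eps$ be the value of $B$ at the endpoint of the orbit. That point has height $\hat z$, so $B^\eps\ge\hat b$. Put $\zeta=b_N^\eps-B^\eps$. Then $\zeta=-\xi_N/\Pi'(b_N)+o(\eps)$, and so $\kappa\zeta=\lambda_N\xi_N+o(\eps)$.

Take $\eta$ from Proposition \ref{prop:sens} and let $\xx=\bb^\eps-\eta$. If $b_N=\hat b$, then $x_N=B^\eps\ge\hat b$. If $b_N>\hat b$, then $x_N>\hat b$ for small $\eps$. So $\xx$ is a strategy reaching the target, and $\mathcal T(\xx,0,0)\ge T$. Proposition \ref{prop:sens} and \eqref{eq:jumplow} now give
\[
T_\eps=\sum_{n=1}^N\theta_n+\eps\sum_{n=0}^Nt_n^\eps\ge T+\eps\,T^{(1)}_\delta(\bb)-C\eps\delta+o(\eps).
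\]
Hence $\liminf(T_\eps-T)/\eps\ge T^{(1)}(\bb)$ along this sequence.

\medskip\noindent\textbf{2) Upper bound.}
Let $\bb$ be any optimal strategy. Let $u_n(t)$ be a measurable control attaining the minimum in \eqref{eq:T1} along $\gamma_n^\delta$, extended arbitrarily, and put $j_n=\int_{\gamma_n^\delta}V(y,z,u_n)\,\dd t$. Take $\eta$ from Proposition \ref{prop:sens} for
\[
\xi_n=\eps j_n\quad(n<N),\qquad \zeta=-\eps j_N/\Pi'(b_N)+2C_0\eps\delta .
\]
Use $u_n$ during jump $n$. During passage $n$, use the control corresponding to a minimizer for $S_\eps(a_n^\eps,b_n+\eta_n)$.

By induction, \eqref{eq:Adot} and Proposition \ref{prop:passage} show that $A$ changes by $\eps j_n+o(\eps)$ along jump $n$, and that $|b_n^\eps-b_n-\eta_n|\le C_0\eps\delta$. In particular, all pairs stay near $(a_n,b_n)\in D^\circ$, so the construction is well defined. Since $\kappa\zeta=\eps\lambda_Nj_N+\OO(\eps\delta)$,
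\[
\sum_n\theta_n\le\mathcal T(\bb+\eta,\xi,\eps)+C\eps\delta+o(\eps)\le T+\eps\Bigl(\sigma+\sum_{n=0}^N\lambda_nj_n\Bigr)+C\eps\delta+o(\eps).
\]

It remains to check that the target is reached in time. If $b_N>\hat b$, jump $N$ crosses it transversally near the end of $\gamma_N^\delta$. If $b_N=\hat b$, that end is the top $Q$ of $\gamma(\hat b)$, and jump $N$ crosses the vertical line through $Q$ transversally near $Q$. At the crossing,
\[
B=b_N^\eps+\eps j_N/\Pi'(b_N)+o(\eps)\ge\hat b+C_0\eps\delta+o(\eps)>\hat b .
\]
Since $B_z>0$ near $Q$, the crossing lies above $\hat z$. In both cases, adding the durations of the jumps gives
\[
T_\eps\le T+\eps\,T^{(1)}_\delta(\bb)+C\eps\delta+o(\eps).
\]
Hence $\limsup(T_\eps-T)/\eps\le T^{(1)}(\bb)$ for every optimal $\bb$.

\medskip\noindent\textbf{3) Conclusion.}
By part (iii), every sequence of time-optimal orbits with $\eps\to0$ has a subsequence as in Step 1. By Steps 1 and 2, its limit strategy minimizes $T^{(1)}$ among optimal strategies, and $(T_\eps-T)/\eps$ tends to this minimum along the subsequence. As the sequence was arbitrary, the theorem is proved.
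\end{proof}

\subsection{Example}\label{sec:example}

Consider \eqref{eq:toy} with $-a_1<\hat b<b^c$ and a target that is not critical. The $b_n^0$ decrease from $-a_1$, so Theorem \ref{thm:main}(iv) applies. Here $\sigma=0$, $X_1=0$ and $e(A)=z+e(y)$. Since $\mu_n>1/\alpha_n$, all $\lambda_n$ are positive by \eqref{eq:KKT}. With $a_{N+1}=\Pi(\hat b)$ and $\nu_n=\lambda_n/|e'(a_{n+1})|>0$, formula \eqref{eq:T1} reads
\[
T^{(1)}(\bb)=\lim_{\delta\to0}\sum_{n=0}^N\int_{\gamma_n^\delta}\Bigl(1-\nu_n\,U^{\max}(y)\,\frac{y}{y+\beta}\Bigr)\dd t .
\]
The control during the jumps has no effect in the singular limit. At order $\eps$ it does, and the best choice is $u_M$ for $y>0$ and $u_m$ for $y<0$.

For $y\le0$ the integrand is at least $1$. Take an initial point with $y_0<0$ and move it forward along $\gamma_0$ by a fast time $t$. This leaves $T$ and the optimal strategies unchanged, and lowers each $T^{(1)}(\bb)$ by at least $t$. So the coefficient of $\eps$ vanishes for at most one such initial point on $\gamma_0$. For all the others, $|T_\eps-T|$ is exactly of order $\eps$.

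\end{document}
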